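# Limits of the Functional Relation Bias applied to Recursive Arithmetic Concepts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rouveirol's system ITOU discards a candidate clause unless a marking test confirms the functional relations declared for the concept. On addition, this bias leaves a single candidate, which is the right one. We study how far this success extends when no predicate is invented and the background functions are built, by cases, from addition, subtraction, multiplication, integer division and gcd. We classify all strictly increasing linear recurrences of natural numbers, declared functional in both directions. If the sequence satisfies a first order recurrence on some residue class, a complete definition over the usual arithmetic predicates passes the test. If it is a shifted and scaled power of degree at least two on some residue class, as the squares are, a correct program that passes derives only polylogarithmically many of the first $N$ facts, and this is tight. In every other case, including the Fibonacci numbers and $n^3+n$, such a program derives only finitely many facts. These limits hold for any number of clauses and recursive literals, and for any stronger test that relies only on the declared functional relations. Over additive backgrounds, multiplication lies in between: passing the test in all three directions takes exactly two recursive literals in a clause.

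## 1 Introduction

### 1.1 Motivations

ITOU [Rouveirol 92] completes a theory by saturating an example and then truncating it. Truncation produces many candidates, and two biases prune them. The second one, the *functional relation* bias (section 6.3.2 of that paper, with a definition adapted from [Puget 89]), uses the knowledge that some arguments of a predicate determine the others. Any two arguments of $plus(X,Y,Z)$ determine the third, so a candidate clause for addition is checked in three directions. In the reported experiment, the connection bias reduces about 1100 candidates to 70, and the functional relation bias reduces these to one.

Such pruning also removes some correct clauses. This does little harm as long as another definition of the same concept survives, for better search or more examples might then find it. We ask whether one does survive.

For most linear recurrences none does, although each has a definition with a single recursive clause over zero, successor and addition. The obstacle is independent of the search strategy and of the size of the clauses. For polynomial sequences it comes from ramification: to derive the square of a nonzero multiple of a large prime, an accepted clause must use the square of another nonzero multiple of that prime.

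Section 2 defines the test and two stronger versions of it. Section 3 gives the classification, which is our main result. Section 4 deals with multiplication, and section 5 with changes of vocabulary. Earlier work is discussed in section 6. The constructions are given in the text and the impossibility proofs in the annex.

### 1.2 Notations

Clauses are definite and flattened, so every argument is a variable. Variables range over $\mathbb N=\{0,1,\dots\}$.

A *declaration* $I\to j$ for a predicate states that two of its tuples which agree at the positions in $I$ also agree at position $j$. A *background* is a finite set of predicates, each with a fixed meaning over $\mathbb N$ and with some true declarations. We use two backgrounds in our constructions.

- $B_+$ consists of $zero$ (with $\emptyset\to1$), $succ$ (both directions) and $plus$ (all three directions).
- $B_0$ adds $times$ and integer division $div$, each with $\{1,2\}\to3$. We set $x\ \mathrm{div}\ 0=0$.

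The *concept* is one more predicate, with an intended meaning and true declarations. A *program* is a finite set of clauses whose heads use the concept and whose bodies use the concept and the background. Thus, as in ITOU, no predicate is invented. A program is *correct* if it derives only true facts, and it *defines* the concept if it derives exactly the true facts. A fact is *reached* if it has a proof tree all of whose atoms are true. For a correct program, reached and derived facts are the same.

For a strictly increasing $a:\mathbb N\to\mathbb N$, the concept $seq(X,Y)$ means $Y=a(X)$. It has the *forward* declaration $1\to2$ and the *backward* declaration $2\to1$. We write $R(P)$ for the set of $n$ such that $P$ reaches $seq(n,a(n))$.

An equation in a body abbreviates its flattened form. Subtraction is $plus$ read backwards, and $x\bmod y$ is $x-y(x\ \mathrm{div}\ y)$.

## 2 The functional relation test

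### 2.1 Marking

[Rouveirol 92] presents the test through an example. We formalise it as follows.

**Definition 1:** To test a clause for a declaration $I\to j$ of the concept, mark the head variables at the positions in $I$. Then, as long as possible, take a body literal and a declaration $I'\to j'$ of its predicate whose positions $I'$ are marked, and mark the variable at position $j'$. The clause *passes* if the head variable at position $j$ ends up marked. A program passes if all its clauses do.

In particular, an equation $Z=t$ marks $Z$ once the variables of $t$ are marked. The clause found by ITOU,

$$plus(X,U,V)\leftarrow plus(X,Y,Z)\wedge succ(Y,U)\wedge succ(Z,V),$$

passes in all three directions. Compare it with the usual clause for the squares:

$$seq(U,V)\leftarrow succ(X,U)\wedge seq(X,Y)\wedge plus(X,U,W)\wedge plus(Y,W,V).$$

Starting from $U$ we mark $X$, $Y$, $W$ and $V$. Starting from $V$ we mark nothing more, so the clause is discarded.

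### 2.2 Stronger tests

Marking checks the induction step in a proof that the concept is functional. Our negative results only use this property.

**Definition 2:** A clause *preserves* a declaration $\delta$ of the concept if, in every structure that satisfies all the declarations, the heads of its instances with true bodies satisfy $\delta$. It *preserves $\delta$ over $\mathbb N$* if this holds in those structures whose domain is $\mathbb N$ and whose background has its fixed meaning. In both cases the concept may be interpreted by any relation that satisfies its declarations.

A clause that passes the test for $\delta$ preserves $\delta$. Indeed, two instances with true bodies that agree on the variables marked at the start agree, by induction, on all marked variables.

**Definition 3:** An *arithmetic term* is built from variables and integers with $+,-,\times,\mathrm{div}$ and $\gcd$, and is evaluated in $\mathbb Z$.

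- A background is *arithmetic* if, for each of its declarations $I\to j$, there is a finite list of arithmetic terms in the arguments $I$ such that, in every tuple of the predicate, argument $j$ equals one of these terms.
- A background is *Presburger* if its relations are first order definable in $(\mathbb N,+)$.
- A program is *admissible* for $\delta$ if the background is arithmetic and every clause preserves $\delta$, or if the background is Presburger and every clause preserves $\delta$ over $\mathbb N$.

The choice among the terms may be arbitrary, and predicates without declarations are unrestricted. Functions definable in $(\mathbb N,+)$ are affine with rational coefficients on each of finitely many pieces, so Presburger backgrounds are arithmetic.

Over an arithmetic background, every program that passes the marking test is admissible. Over a Presburger background, we even allow a test that knows everything about the background. This second allowance cannot be extended to multiplication, since $seq(X,Y)\leftarrow times(X,X,Y)$ preserves $2\to1$ over $\mathbb N$.

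## 3 Linear recurrences

### 3.1 Classification

A *linear recurrence* is a sequence satisfying $a(n+k)=c_1a(n+k-1)+\dots+c_ka(n)$, with integer coefficients and $c_k\ne0$. Transcribing the recurrence and its initial values gives a definition over $B_+$ that passes the forward test.

**Definition 4:** A *section* of $a$ is a subsequence $u(k)=a(Lk+r)$ with $0\le r<L$. It is *first order* if $u(k+1)=\lambda u(k)+\mu$ for all $k$, with integers $\lambda\ge1$ and $\mu$. It is a *power section* if $a(n)=\alpha(n-c)^d+\beta$ for all $n\equiv r\pmod L$, with $\alpha,\beta,c$ rational and $d\ge2$ an integer.

A strictly increasing sequence cannot have sections of both kinds, because their growth rates differ.

**Theorem 1:** Let $a:\mathbb N\to\mathbb N$ be a strictly increasing linear recurrence.

1. If $a$ has a first order section, some program over $B_0$ defines $a$ and passes the test in both directions.
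2. If $a$ has a power section, then for every program $P$ admissible for $2\to1$ there is an $s$ such that $|R(P)\cap[0,N]|=O((\log N)^s)$. Conversely, for every $s$, some correct program over $B_0$ passes in both directions and derives $\Omega((\log N)^s)$ of the first $N$ facts.
3. Otherwise, $R(P)$ is finite for every program $P$ admissible for $2\to1$.

| Sequences | Best possible coverage of the first $N$ facts |
|---|---|
| $3n+1$, $\ 2^n-1$ | all |
| squares, cubes, triangular numbers | $(\log N)^{O(1)}$ |
| Fibonacci numbers, $\ n^3+n$, $\ 1^2+\dots+n^2$, $\ n2^n$ | $O(1)$ |

A flattened ground fact passes the test. The theorem therefore applies to every set of clauses for the concept that ITOU can build from ground examples under this bias, with both directions declared and an arithmetic background. In the third case, a correct theory so obtained is equivalent to a finite table.

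### 3.2 Programs that pass

We prove here the positive statements of Theorem 1. Let $Fact(n)$ be the flattened form of $seq(n,a(n))$. For increasing affine maps $g,h$ with rational coefficients, let $Step(g,h)$ be the clause

$$\begin{aligned}seq(U,V)\leftarrow{}& seq(X,Y)\wedge (X\bmod L=r)\wedge U=g(X)\wedge X=g^{-1}(U)\\&\wedge V=h(Y)\wedge Y=h^{-1}(V).\end{aligned}$$

Each affine map is written with one division by a common denominator. This clause passes in both directions. If $n\equiv r\pmod L$ and $g(n),h(y)$ are natural numbers, it derives exactly $seq(g(n),h(y))$ from $seq(n,y)$.

*Power sections.* Choose distinct primes $q_1,\dots,q_s$ congruent to 1 modulo $L$ times the denominator of $c$. Choose a natural number $n_0>c$ with $n_0\equiv r\pmod L$. Take $Fact(n_0)$ and the clauses $Step(g_i,h_i)$, where

$$g_i(n)=c+q_i(n-c),\qquad h_i(y)=\beta+q_i^d(y-\beta).$$

Each $g_i$ maps the natural numbers $n>c$ of the residue class to numbers of the same kind, and $a(g_i(n))=h_i(a(n))$ on them. The program is therefore correct. It derives the facts with indices $c+(n_0-c)q_1^{e_1}\cdots q_s^{e_s}$, and $\Omega((\log N)^s)$ of these indices are at most $N$.

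*First order sections with $\lambda=1$.* Here $a(n)=O(n)$. By Lemma 3 of the annex, there are $L',\mu'$ such that $a(n+L')=a(n)+\mu'$ for all $n$. Take the first $L'$ facts and $Step(n+L',y+\mu')$, without its residue condition.

*First order sections with $\lambda\ge2$.* The clauses $Fact(r)$ and $Step(n+L,\lambda y+\mu)$ derive the section $u$, which suffices if $L=1$. For the other residues we use the section as a table of powers:

$$\lambda^k=(u(k+1)-u(k))\ \mathrm{div}\ (u(1)-u(0)),\qquad 2^k=\lambda^{k(k+2)}\bmod(\lambda^{k+2}-2).$$

The second identity holds because $\lambda^{k+2}\equiv2$ and $2^k$ is smaller than the modulus. Also, $\max(x-y,0)=bx-by$, where $b=q\ \mathrm{div}\ q$ and $q=(x+1)\ \mathrm{div}\ (y+1)$.

Every Kalmár elementary function is a composition of constants, $x+y$, $\max(x-y,0)$, $xy$, $x\ \mathrm{div}\ y$ and $2^x$ [Mazzanti 02], [Marchenkov 07]. The functions $a$ and $y\mapsto\min\{n\le y:a(n)\ge y\}$ are elementary. Let $t$ and $t'$ be such compositions for them, and add the clause

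$$seq(X,Y)\leftarrow Y=t(X)\wedge X=t'(Y),$$

in which each value $u(k)$ is obtained from a $seq$ literal whose first argument is $Lk+r$. This clause is correct and passes in both directions. It derives every true fact from facts of the section. □

### 3.3 Polynomial growth

Growth alone does not exclude the squares. The sequence given by $b(0)=0$, $b(2n)=4b(n)$ and $b(2n+1)=4b(n)+1$ also grows quadratically, and one fact and two $Step$ clauses define it. Nor can we assume that recursion goes from small numbers to large ones, since a clause that passes can derive the square of $n$ from the square of $2n$. We use divisibility instead.

**Theorem 2:** Let $a$ be strictly increasing, with $a(n)=f_r(n)$ for $n\equiv r\pmod L$, where $f_0,\dots,f_{L-1}\in\mathbb Q[T]$. Put $a'(n)=f_r'(n)$ for $n\equiv r$. If $P$ is admissible for $2\to1$, there is a finite set $S$ of primes such that, for each $n\in R(P)$, either $a'(n)=0$ or all prime factors of the numerator of $a'(n)$ belong to $S$.

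For the squares, every nonzero $n\in R(P)$ is thus a product of primes from $S$. This is exact: $Fact(1)$ and the clauses $Step(pn,p^2y)$, for $p\in S$, reach all such products.

### 3.4 Exponential growth

**Theorem 3:** Let $a$ be strictly increasing. Suppose that $a$ is a linear recurrence of exponential growth with no first order section, or that $a(n+1)/a(n)\to\infty$. Then $R(P)$ is finite for every $P$ admissible for $2\to1$.

The second hypothesis covers the factorial $a(n)=(n+1)!$, which is not a linear recurrence.

## 4 Multiplication

Let the concept $mult(X,Y,Z)$ mean $XY=Z$ on the positive integers, with the same three declarations as addition. Its usual definition has one recursive literal.

**Theorem 4:** Over $B_+$, multiplication is defined by a program that passes in all three directions and has at most two recursive literals per clause. Over any Presburger background, no program that is admissible for all three declarations and has at most one recursive literal per clause reaches all the true facts.

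Here is a program for the first statement:

$$\begin{aligned}
mult(X,Y,Y)\leftarrow{}& X=1\wedge succ(V,Y).\\
mult(X,Y,X)\leftarrow{}& Y=1\wedge succ(U,X).\\
mult(X,Y,Z)\leftarrow{}& succ(U,X)\wedge plus(Z_1,Y,Z)\wedge mult(U,Y,Z_1)\\
&\wedge succ(V,Y)\wedge plus(Z_2,X,Z)\wedge mult(X,V,Z_2).
\end{aligned}$$

It is correct, and it derives every true fact by induction on $X+Y$. The first two clauses clearly pass. In the third, the first line of the body marks $Z$ from $X,Y$ and marks $X$ from $Y,Z$. The second line marks $Y$ from $X,Z$. This line is logically superfluous, and Theorem 4 shows that the test nevertheless demands a second recursive literal.

## 5 Changing the vocabulary

One may try to repair the bias by putting square roots, cube roots and similar predicates in the background. No finite collection of these is enough.

Call a background *algebraic of degree $D$* if each of its declarations $I\to j$ has the following property. There is a finite list of monic polynomials of degree at most $D$, whose coefficients are arithmetic terms in the arguments $I$, such that argument $j$ is always a root of one of them.

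**Theorem 5:** Let the background be algebraic of degree $D$, let $\ell>D$ be prime, and let $a(n)=n^\ell$. If all clauses of $P$ preserve $2\to1$, only finitely many primes divide nonzero elements of $R(P)$.

On the other hand, one invented predicate recovers the squares over $B_+$. Let $aux(X,Y,Z)$ mean $X^2+Y=Z$, with three declarations, and take:

$$\begin{aligned}
aux(X,X,X)&\leftarrow zero(X).\\
aux(U,U,V)&\leftarrow aux(X,X,Z)\wedge succ(X,U)\wedge V=Z+U+U.\\
aux(X,U,V)&\leftarrow aux(X,Y,Z)\wedge succ(Y,U)\wedge succ(Z,V).\\
aux(X,Y,Z)&\leftarrow aux(X,U,V)\wedge succ(Y,U)\wedge succ(Z,V).\\
seq(X,Z)&\leftarrow zero(Y)\wedge aux(X,Y,Z).
\end{aligned}$$

The first two clauses derive the facts whose first two arguments are equal, and the next two move the second argument. Every clause passes in every direction. So $x^2+y$ has a definition that passes, while $x^2$ has none without a new predicate.

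## 6 Related works

### 6.1 Determinate clauses and predicate invention

The functional relation bias is close to the determinacy condition of GOLEM [Muggleton and Feng 92]. The negative results of [Kietz 93] and [Cohen 95] on determinate clauses concern the cost of finding or predicting a hypothesis. Ours state that no suitable hypothesis exists, so they need no complexity assumption.

[Stahl 95] studies the language biases for which predicate invention is useful. Our results give a classification of this kind for the functional relation bias, on concepts that the initial vocabulary already defines. We know of no earlier classification of the concepts that survive this test.

### 6.2 Arithmetic complexity

The closest lower bounds are those of [Mansour et al. 91] and [van den Dries and Moschovakis 09], on computing from primitives such as addition, multiplication and integer division. In that line of work it is known that no bounded number of these operations extracts square roots. This corresponds to the non-recursive case of our problem.

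A recursive clause may, however, obtain the square roots of other numbers, even larger ones, and derivations may have any depth. A lower bound on the number of steps therefore does not exclude a program. We need an invariant that holds along a whole derivation.

### 6.3 Origin of the tools

The argument with two copies in Lemma 1 is the usual one for functional dependencies [Abiteboul et al. 95]. Nonstandard integers were used to prove limitations of algorithms in [van den Dries 03]. Function fields inside the nonstandard rationals come from [Robinson and Roquette 75]. The case $K=\mathbb Q(y)$ of Lemma 2 reflects the known behaviour of division and gcd on polynomial values [Chen et al. 12]. The proof of Theorem 2 is in the spirit of the classical use of branch points to show that one algebraic function cannot be expressed by others.

## 7 Conclusion

We have determined which increasing linear recurrences keep a definition under ITOU's functional relation bias, with both directions declared, an arithmetic background and no invented predicates. They are those with a first order section. For the others, a better test based on the same declarations does not help. One must drop the backward declaration, enlarge the vocabulary, or give the test knowledge of non-additive arithmetic.

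Our proofs give no bound on the finite sets in Theorems 2 and 3 in terms of the program. We also leave open the classification of ternary polynomial concepts, where the example $x^2+y$ shows that an extra argument can serve as a counter.

## ANNEX

Proofs of

- two lemmas on limit instances
- Theorems 2 and 5: polynomial growth
- Theorems 3 and 1: exponential growth and the classification
- Theorem 4: multiplication

### Limit instances

Fix a non-principal ultrafilter on the indices $i=1,2,\dots$, and let ${}^*\mathbb N\subset{}^*\mathbb Z\subset{}^*\mathbb Q$ be the ultrapowers. By Łoś's theorem, a first order statement holds in them exactly when it holds for almost all $i$. An element is *finite* if its absolute value is bounded by an ordinary integer, and *infinite* otherwise. Finite elements of ${}^*\mathbb Z$ are ordinary integers. Elements of ${}^*\mathbb Q\setminus\mathbb Q$ are transcendental over $\mathbb Q$, since a nonzero polynomial has finitely many roots.

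Suppose a set $U$ of facts contains a reached fact. Choose one whose proof tree of true atoms has least height. The ground instance at the root has its head in $U$ and a true body containing no fact of $U$.

Given sets $U_1,U_2,\dots$ that each contain a reached fact, choose such an instance for each. Since $P$ is finite, almost all of them are instances of one clause. They give an assignment of elements of ${}^*\mathbb N$ to its variables, which we call a *limit instance*. For $seq$, we identify a true fact with its index $n$.

A set $K\subseteq{}^*\mathbb Q$ is *closed* for a body atom if, for each declaration $I\to j$ of its predicate, $K$ contains the value at $j$ whenever it contains the values at $I$.

**Lemma 1:** Consider a limit instance of a clause $C$, and a declaration $\delta:I\to j$ of the concept. Let $K$ be a $\mathbb Q$-subspace of ${}^*\mathbb Q$ that contains 1 and the head values at $I$, and is closed for the concept atoms of the body. Assume one of the following:

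(a) $C$ preserves $\delta$, and $K$ is also closed for the background atoms;

(b) the background is Presburger, and $C$ preserves $\delta$ over $\mathbb N$.

Then $K$ contains the head value at $j$.

**Proof:** Suppose not. Let $V$ be the finite set of values of the instance, and let $V_0=V\cap K$.

(a) Let $\sigma$ be an injection that fixes $V_0$ and sends $V\setminus V_0$ outside $V$. Consider the structure formed by the body atoms and their images under $\sigma$. Each of the two copies satisfies the declarations.

Suppose that atoms $A$ and $\sigma A'$ agree at the positions $I'$ of a declaration $I'\to j'$. Their values there lie in $V\cap\sigma V=V_0$. So $A$ and $A'$ agree at $I'$, and hence at $j'$. Their value at $j'$ lies in $K$ by closure, so $\sigma$ fixes it.

The structure thus satisfies all the declarations. But the two heads agree at $I$ and differ at $j$, a contradiction.

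(b) Work in $({}^*\mathbb N,+)$. Since the order is definable, an element of a finite set definable over $V_0$ is itself definable over $V_0$. It is then a rational affine function of elements of $V_0$, and so lies in $K$. Hence, in a sufficiently saturated and homogeneous elementary extension, every element of $V\setminus V_0$ has an infinite orbit under the automorphisms that fix $V_0$ pointwise.

Neumann's lemma [Hodges 93, section 4.2] says that a finite set of points with infinite orbits can be moved off any given finite set by a single group element. We may therefore take an automorphism for $\sigma$. The background atoms of both copies are then true. As in (a), the concept atoms of both bodies together satisfy the declarations, while the heads violate $\delta$.

The existence of two assignments with these properties is a first order sentence, so it holds in $(\mathbb N,+)$. Interpreting the concept by the concept atoms of these two bodies contradicts preservation over $\mathbb N$. □

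**Lemma 2:** Let $y\in{}^*\mathbb Z$ be infinite, let $K\subset{}^*\mathbb Q$ be a finite extension of $\mathbb Q(y)$, and let $b,c\in K\cap{}^*\mathbb Z$. Then $b\ \mathrm{div}\ c\in K$, and $\gcd(b,c)^m\in K$ for some ordinary integer $m\ge1$. If $K=\mathbb Q(y)$, we can take $m=1$, and $K\cap{}^*\mathbb Z\subseteq\mathbb Q[y]$.

**Proof:** Let $\Lambda$ be the ring of quotients $z/k$, with $z\in{}^*\mathbb Z$ and $k$ an ordinary positive integer. Its finite elements are rational. So are its units, because a unit or its inverse is finite.

Let $O$ be the integral closure of $\mathbb Q[y]$ in $K$. It consists of the functions in $K$ whose poles are among those of $y$. A suitable positive integer multiple of any element of $O$ is a root of a monic polynomial over ${}^*\mathbb Z$, and so lies in ${}^*\mathbb Z$ by the rational root theorem. Thus $O\subseteq\Lambda$.

We can therefore write $K=\mathbb Q(y,w)$ with $w\in{}^*\mathbb Z$. The irreducible equation relating $y$ and $w$ is absolutely irreducible, since $\mathbb Q$ is algebraically closed in $K$. It has infinitely many integer solutions, since $y$ is infinite. By Siegel's theorem, an absolutely irreducible affine curve of positive genus has finitely many integer points [Hindry and Silverman 00, part D]. So $K$ has genus zero.

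The finite elements of $K$ form a valuation ring. Call its place $\infty$, and let $m$ be its degree. This place is a pole of $y$.

*Division.* Assume $c\ne0$. By Riemann–Roch, the functions with a pole of order at most $k$ at $\infty$ and no other pole form a $\mathbb Q$-space of dimension $km+1$. The principal parts of order at most $k$ at $\infty$ form a space of dimension $km$, and among these functions only the constants have principal part zero. So every principal part is attained.

Hence $b/c-o$ is finite for some $o\in O$. Then $(b\ \mathrm{div}\ c)-o$ is a finite element of $\Lambda$, so it is rational, and $b\ \mathrm{div}\ c\in K$.

*Gcd.* Assume $g=\gcd(b,c)\ne0$. Let $E$ be the divisor of the fractional ideal $bO+cO$. The divisor $mE-\deg(E)\,\infty$ has degree zero, so it is principal in genus zero. Thus $(bO+cO)^m=hO$ for some $h\in K$. Bézout's identity gives $b\Lambda+c\Lambda=g\Lambda$, and therefore $g^m\Lambda=h\Lambda$. So $g^m/h$ is a unit of $\Lambda$, hence rational, and $g^m\in K$.

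If $K=\mathbb Q(y)$, the place $\infty$ has degree one. Finally, let $F(y)/G(y)\in{}^*\mathbb Z$ with $F,G$ coprime polynomials. Bézout's identity in $\mathbb Q[T]$ gives $1/G(y)\in\Lambda$. So $G(y)$ is a unit of $\Lambda$, and $G$ is constant. □

### Proof of Theorem 2

Suppose there is no such $S$. Then there are primes $p_1<p_2<\cdots$ such that each set

$$U_i=\{n: a'(n)\ne0\text{ and }v_{p_i}(a'(n))>0\}$$

meets $R(P)$. Take a limit instance, with head $seq(x,y)$.

The $p_i$-adic valuations induce a valuation $v$ on ${}^*\mathbb Q$. It is zero on $\mathbb Q^\times$ and non-negative on $\Lambda$. Each $w\in{}^*\mathbb N$ has a residue modulo $L$, and we write $f_w$ for the corresponding polynomial, which is non-constant. Put $f=f_x$. The choice of the instances gives:

- $y=f(x)$, $\ f'(x)\ne0$ and $v(f'(x))>0$. In particular $x$ is infinite, and so is $y$.
- Each body atom $seq(w,z)$ has $z=f_w(w)$, with $f_w'(w)=0$ or $v(f_w'(w))=0$.

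**(1) The head is ramified.** The polynomials $F\in\mathbb Q[T]$ with $v(F(x))>0$ form a prime ideal containing $f'$. Let $q$ be its generator, let $c$ be a complex root of $q$, and let $h$ be the minimal polynomial of $f(c)$ over $\mathbb Q$. Both $h\circ f$ and its derivative vanish at $c$, so $q^2$ divides $h\circ f$. Hence

$$v(h(y))\ge 2v(q(x))>0.$$

Since $h$ is irreducible, the value group of $\mathbb Q(y)$ is $\Gamma=\mathbb Z\,v(h(y))$. It follows that $v(q(x))\notin\Gamma$.

**(2) The body is unramified.** We use the following standard fact. Let $K\subset{}^*\mathbb Q$ be finite over $\mathbb Q(y)$. Let $w\in{}^*\mathbb Q$ be a root of a monic $G\in K[T]$ whose coefficients have non-negative valuation, and suppose that $v(G'(w))=0$. Then $K(w)$ and $K$ have the same value group.

Indeed, the minimal polynomial $\varphi$ of $w$ and its cofactor in $G$ have coefficients of non-negative valuation, so $v(\varphi'(w))=0$. The ramification index minus one is at most the different exponent, which is at most the order of $\varphi'(w)$ [Stichtenoth 09, section 3.5].

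Start with $K=\mathbb Q(y)$. As long as $K$ is not closed for some body atom, enlarge it as follows.

- *A background atom.* The missing value is an arithmetic term in elements of $K\cap{}^*\mathbb Z$, which we evaluate one operation at a time. By Lemma 2, only a nonzero $g=\gcd(b,c)$ can leave the current field. We have $v(g)=\min(v(b),v(c))$, say $v(g)=v(b)$. Then $w=g/b$ has valuation zero and is a root of $T^m-w^m\in K[T]$. By the fact above, adjoining it keeps the value group.
- *An atom $seq(w,z)$.* If $w\in K$ then $z\in K$, so we must have $z\in K$ and $w\notin K$. Then $w$ is not rational, so $f'_w(w)\ne0$, and therefore $v(f'_w(w))=0$. The fact applies to $f_w(T)-z$ divided by its leading coefficient, and we adjoin $w$.

The instance has finitely many values, so the process stops. The final field is closed for all body atoms and has value group $\Gamma$. By Lemma 1 it contains $x$, which contradicts (1). □

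### Proof of Theorem 5

Repeat the preceding proof with $L=1$ and $f=T^\ell$. In step (1) we have $q=h=T$, so $v(x)$ has order $\ell$ modulo $\Gamma=\mathbb Z\,\ell v(x)$.

In step (2), a background atom is now treated in two stages. We first evaluate the coefficients of its polynomial, which keeps the value group. We then adjoin the required root. This extension has degree at most $D$, so its ramification index is at most $D<\ell$.

The index of $\Gamma$ in the final value group is therefore prime to $\ell$. The final field cannot contain $x$, which contradicts Lemma 1(a). □

### Growth of linear recurrences

**Lemma 3:** A strictly increasing linear recurrence $a:\mathbb N\to\mathbb N$ satisfies one of the following:

- there are $L$ and $f_0,\dots,f_{L-1}\in\mathbb Q[T]$, all with the same leading term, such that $a(n)=f_r(n)$ for $n\equiv r\pmod L$;
- $a(n)=\Theta(n^e\rho^n)$ for some $e\in\mathbb N$ and $\rho>1$.

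**Proof:** Write $a(n)=\sum_jF_j(n)\xi_j^n$, with nonzero polynomials $F_j$. The $\xi_j$ are distinct nonzero algebraic integers, and their set is closed under Galois conjugation. Let $\rho=\max|\xi_j|$.

If $\rho\le1$, the $\xi_j$ are roots of unity by Kronecker's theorem. Let $L$ be a common multiple of their orders. This gives the polynomials $f_r$, and $a(n)\le a(n+1)\le a(n+L)$ forces their leading terms to agree.

If $\rho>1$, let $e$ be the largest degree of an $F_j$ with $|\xi_j|=\rho$. The upper bound is clear. Say that $\xi_1,\dots,\xi_t$ are the roots with this modulus and this degree, and let $b_j$ be the leading coefficient of $F_j$. For $0\le h<t$,

$$\frac{a(n-h)}{n^e\rho^n}=\sum_{j\le t}b_j(\xi_j/\rho)^n\xi_j^{-h}+o(1).$$

The Vandermonde matrix $(\xi_j^{-h})$ is invertible, and $|b_j(\xi_j/\rho)^n|=|b_j|$. So the largest of the $t$ left-hand sides is bounded away from zero. By monotonicity it is the one with $h=0$. □

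### Proof of Theorem 3

We first treat linear recurrences, keeping the notation of Lemma 3. Extend $a$ to $\mathbb Z$ by its recurrence. Let $L$ be a common multiple of the orders of all roots of unity among the $\xi_j$ and their quotients, and let $H=\{1\}\cup\{\xi_j^L\}_j$. No quotient of two distinct elements of $H$ is a root of unity. By the Skolem–Mahler–Lech theorem [Everest et al. 03, chapter 2], a sum $\sum_{\eta\in H}Q_\eta(k)\eta^k$ with polynomial coefficients therefore has finitely many zeros $k\in\mathbb N$, unless all the $Q_\eta$ are zero.

**(1) Related indices are close.** Write $n\sim n'$ if there are rationals $\alpha\ne0$ and $\beta$ with

$$a(n'+Lk)=\alpha\,a(n+Lk)+\beta\quad\text{for all }k\in\mathbb Z.$$

This is an equivalence relation on $\mathbb Z$, invariant under translation by $L$.

Suppose that $r\sim r+Lh$, with $0\le r<L$ and $h\ge1$. The section $u(k)=a(Lk+r)=\sum Q_\eta(k)\eta^k$ then satisfies $u(k+h)=\alpha u(k)+\beta$. For each $\eta\ne1$ with $Q_\eta\ne0$ we get $\eta^hQ_\eta(k+h)=\alpha Q_\eta(k)$, so $\eta^h=\alpha$ and $Q_\eta$ is constant.

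There is at least one such $\eta$, by exponential growth. By the property of $H$ there is only one, and $\alpha\ne1$. The identity $Q_1(k+h)=\alpha Q_1(k)+\beta$ then makes $Q_1$ constant. So $u(k)=A\eta^k+B$. Now $\eta=(u(2)-u(1))/(u(1)-u(0))$ is a positive rational and an algebraic integer, hence a positive integer. The section is first order, contrary to the hypothesis.

Each class thus has at most one element in each residue class modulo $L$. There are finitely many classes up to translation by $L$, so their diameters are bounded by some $\Delta$.

**(2) A limit instance.** Suppose that $R(P)$ is infinite. It then meets each of the cofinite sets

$$U_i=\{n\in\mathbb N: n\sim n'\text{ for some }n'>i\}.$$

If $n\in U_i$ and $m\in\mathbb N\setminus U_i$, then $m\le i<n+\Delta$ and $m\not\sim n$. Take a limit instance with head $seq(x,y)$. Then $x$ is infinite and $x/y$ is infinitesimal. We claim that each body atom $seq(w,z)$ satisfies:

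$(*)$ $\ w\le x+\Delta$, the quotient $z/y$ is finite, and $z\ne\alpha y+\beta$ for all rationals $\alpha\ne0$ and $\beta$.

The first part has just been shown, and the second follows from Lemma 3. For the third, suppose that $z=\alpha y+\beta$. Then $z/y$ is not infinitesimal, so by Lemma 3 the difference $w-x$ is an ordinary integer $h$. Hence infinitely many $n$ in one residue class satisfy both $a(n+h)=\alpha a(n)+\beta$ and $n+h\not\sim n$. By Skolem–Mahler–Lech the equation holds on the whole residue class. So $n+h\sim n$, a contradiction.

Under the other hypothesis, $a(n+1)/a(n)\to\infty$, take $U_i=\{n:n>i\}$ instead. Again $x$ is infinite and $x/y$ is infinitesimal. Now $w<x$ and $z/y$ is infinitesimal, so $(*)$ holds with $\Delta=0$.

**(3) The field $K=\mathbb Q(y)$ is closed.** For background atoms this is Lemma 2. The same lemma shows that the elements of $K\cap{}^*\mathbb Z$ are polynomials in $y$. Consider a body atom $seq(w,z)$.

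- If $w\in K$, then $w$ is a constant polynomial, because $w/y$ is infinitesimal. So $z$ is an ordinary integer.
- If $z\in K$, then $z$ is a constant polynomial by $(*)$. So $w\le z$ is an ordinary integer.

Lemma 1 now gives $x\in K$, so $x$ is a polynomial in $y$. This is impossible, since $x$ is infinite and $x/y$ is infinitesimal. □

### Proof of Theorem 1

The positive statements were proved in section 3.2. Suppose that $a$ has no first order section. If it grows exponentially, it has no power section either, and Theorem 3 applies.

Otherwise Lemma 3 gives polynomials $f_r$ of a common degree $d$, and $d\ge2$ because no section is first order. Let $M$ be a common denominator of their coefficients, and add its prime factors to the set $S$ of Theorem 2. For $n\in R(P)$, the integer $Ma'(n)$ is then zero or has all its prime factors in $S$.

For $n\le N$ this integer has absolute value $N^{O(1)}$, so it takes $O((\log N)^{|S|})$ values. Each value is taken at most $Ld$ times. This proves the upper bound in part 2.

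Suppose finally that there is no power section. If some $f'_r$ had only one distinct complex root $c$, then $c$ would be rational and $f_r$ would be $\alpha(T-c)^d+\beta$. So every $Mf'_r$ has at least two distinct roots. By a theorem of Pólya and Siegel, the greatest prime factor of $G(n)$ tends to infinity for every $G\in\mathbb Z[T]$ with at least two distinct roots (see [Shorey and Tijdeman 86]). Hence $R(P)$ is finite. □

### Proof of Theorem 4

It remains to prove the second statement. Suppose that such a program reaches every true fact. Let $p_i$ be the $i$-th prime, and let $U_i$ be the set of facts $mult(m,n,mn)$ with $\{v_{p_i}(m),v_{p_i}(n)\}=\{1,i\}$. Take a limit instance with head $mult(x,y,xy)$, and let $v$ be the induced valuation.

We have $\{v(x),v(y)\}=\{1,\omega\}$, where $\omega$ is infinite. Distinct monomials in $x,y$ thus have distinct valuations, so $x$ and $y$ are algebraically independent over $\mathbb Q$. Let $W$ be the $\mathbb Q$-space with basis $1,x,y,xy$.

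Apply Lemma 1(b) to $\{1,2\}\to3$ and to the span $K$ of $1,x,y$. Since $xy\notin K$, the clause has a recursive atom $mult(x',y',z')$ with two arguments in $K$ and a third argument $t\notin K$. This is the only recursive atom, so $K+\mathbb Qt$ is closed for the concept atoms. It therefore contains $xy$, and equals $W$.

Thus $x',y',z'$ lie in $W$, and exactly one of them involves the monomial $xy$. The two other declarations show in the same way that exactly one of them involves the monomial $x$, and exactly one the monomial $y$.

Now $x'y'=z'$ is an identity between nonzero polynomials in $x$ and $y$. If $x'$ were constant, $y'$ and $z'$ would involve the same monomials, which is excluded. The same holds for $y'$. So all three are non-constant, and each involves exactly one of $x,y,xy$.

Since $z'$ has degree at least two, it is the one that involves $xy$. Hence

$$\{x',y'\}=\{\alpha x+\beta,\ \alpha'y+\beta'\}$$

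with rational coefficients and $\alpha\alpha'\ne0$. Their product involves neither the monomial $x$ nor the monomial $y$, so $\beta=\beta'=0$. Therefore $\{v(x'),v(y')\}=\{1,\omega\}$. For almost all $i$ the body then contains a fact of $U_i$, contrary to the choice of the instances. □

## References

[Abiteboul et al. 95] S. Abiteboul, R. Hull and V. Vianu. *Foundations of Databases.* Addison-Wesley, 1995.

[Chen et al. 12] S. Chen, N. Li and S. V Sam. Generalized Ehrhart polynomials. *Transactions of the AMS*, 364:551–569, 2012.

[Cohen 95] W. W. Cohen. Pac-learning recursive logic programs: negative results. *Journal of Artificial Intelligence Research*, 2:541–573, 1995.

[van den Dries 03] L. van den Dries. Generating the greatest common divisor, and limitations of primitive recursive algorithms. *Foundations of Computational Mathematics*, 3:297–324, 2003.

[van den Dries and Moschovakis 09] L. van den Dries and Y. N. Moschovakis. Arithmetic complexity. *ACM Transactions on Computational Logic*, 10(1), 2009.

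[Everest et al. 03] G. Everest, A. van der Poorten, I. Shparlinski and T. Ward. *Recurrence Sequences.* AMS, 2003.

[Hindry and Silverman 00] M. Hindry and J. H. Silverman. *Diophantine Geometry: An Introduction.* Springer, 2000.

[Hodges 93] W. Hodges. *Model Theory.* Cambridge University Press, 1993.

[Kietz 93] J.-U. Kietz. Some lower bounds for the computational complexity of inductive logic programming. In *Proceedings of the European Conference on Machine Learning*, pages 115–123. Springer, 1993.

[Mansour et al. 91] Y. Mansour, B. Schieber and P. Tiwari. Lower bounds for computations with the floor operation. *SIAM Journal on Computing*, 20:315–327, 1991.

[Marchenkov 07] S. S. Marchenkov. Superpositions of elementary arithmetic functions. *Journal of Applied and Industrial Mathematics*, 1:351–360, 2007.

[Mazzanti 02] S. Mazzanti. Plain bases for classes of primitive recursive functions. *Mathematical Logic Quarterly*, 48:93–104, 2002.

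[Muggleton and Feng 92] S. Muggleton and C. Feng. Efficient induction of logic programs. In S. Muggleton, editor, *Inductive Logic Programming*, pages 281–298. Academic Press, 1992.

[Puget 89] J.-F. Puget. Learning concept negation. In *Proceedings of the 4th European Working Session on Learning*, pages 179–188. Pitman, 1989.

[Robinson and Roquette 75] A. Robinson and P. Roquette. On the finiteness theorem of Siegel and Mahler concerning Diophantine equations. *Journal of Number Theory*, 7:121–176, 1975.

[Rouveirol 92] C. Rouveirol. Extensions of inversion of resolution applied to theory completion. In S. Muggleton, editor, *Inductive Logic Programming.* Academic Press, 1992.

[Shorey and Tijdeman 86] T. N. Shorey and R. Tijdeman. *Exponential Diophantine Equations.* Cambridge University Press, 1986.

[Stahl 95] I. Stahl. The appropriateness of predicate invention as bias shift operation in ILP. *Machine Learning*, 20:95–117, 1995.

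[Stichtenoth 09] H. Stichtenoth. *Algebraic Function Fields and Codes*, second edition. Springer, 2009.
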